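# Nearest Neighbor Representations of COMPARISON: A Threshold at Resolution log log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Nearest Neighbor (NN) representation computes a Boolean function by returning the label of the closest point in a set of anchors. Its resolution is the largest number of bits in the numerator or denominator of an anchor entry. Kilic, Sima, and Bruck represented the COMPARISON of two $n$-bit integers with $2n$ anchors and $O(\log n)$ resolution. We study how far this can be improved. We prove that $2n$ anchors suffice at resolution $\log\log n+O(1)$, while $2^{\Omega(n^{5/16})}$ anchors are necessary at resolution $\log\log n-6$. The construction uses entries with different denominators. With fixed-point entries, polynomial size requires $\Omega(\log n)$ resolution. At every constant resolution $r\ge2$, the minimum size is between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt{n\log n})}$. From resolution $\log\log n+O(1)$ up to $(\log n)/25$, it is $2n-o(n)$. For larger resolutions $r\le n/2$, it is $n/r$ up to a factor $O(\log(n/r))$.

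## I. Introduction

One way to model associative memory is to store labeled points, called *anchors*, and to answer each query with the label of the closest one. For Boolean functions, this model was studied systematically by Hajnal, Liu, and Turán [6]. Kilic, Sima, and Bruck [10], [11] considered two costs together: the number of anchors and the precision of their entries. They asked how these costs trade off for a single neuron, that is, for a threshold function.

We recall the definitions. Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $d$ and $\|\cdot\|$ denote Euclidean distance and norm.

**Definition 1.** A *Nearest Neighbor (NN) representation* of a Boolean function $f$ is a finite set of anchors, each colored blue or red. For every binary input $x$, all anchors nearest to $x$ must be blue if $f(x)=1$ and red if $f(x)=0$. We give $x$ the same color. The *size* is the number of anchors.

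**Definition 2.** A representation has *resolution* at most $r$ if every anchor entry is a fraction $p/q$ with $|p|<2^r$ and $0<q<2^r$. The minimum size of such a representation of $f$ is denoted by $NN_r(f)$.

This is the resolution of [10], [11], except for a sign convention that changes it by at most one bit. As in those papers, each entry has its own denominator. We call a representation *fixed-point* if all its entries have a common denominator of at most $2^r$.

**Definition 3.** The $2n$-input *COMPARISON* function is $\mathrm{COMP}_{2n}(X,Y)=\mathbb 1\{X\ge Y\}$, where $X,Y\in\{0,1\}^n$ are read as integers with position 1 the most significant.

Since COMP is a linear threshold function, two anchors of resolution $O(n)$ represent it [10]. With more anchors, the resolution can be much smaller.

**Theorem 1** ([11]). *$\mathrm{COMP}_{2n}$ has an NN representation with $2n$ anchors and resolution $O(\log n)$.*

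The same paper treats EQUALITY and ODD-MAX-BIT. Both have representations of linear size and constant resolution. For EQUALITY this is shown in [11]. For ODD-MAX-BIT it follows from the construction for DNFs of DiCicco, Podolskii, and Reichman [4]. For COMP, we know of no improvement on Theorem 1, and the only size-resolution lower bound we know is $\Omega(\sqrt{n/(r+\log n)})$, stated in [10, Lemma 6]. That bound leaves room even for constant resolution with a sublinear number of anchors.

We show that COMP behaves differently from the other two functions. The least resolution that allows polynomial size is $\log\log n\pm O(1)$, and within a constant number of bits the minimum size falls from $2^{n^{\Omega(1)}}$ to at most $2n$. It then stays at $2n-o(n)$ until the resolution is of order $\log n$. Table I lists the results.

**Table I.** Bounds on $NN_r(\mathrm{COMP}_{2n})$, where $C$ is an absolute constant.

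| Resolution | Lower bound | Upper bound |
|---|---|---|
| constant $r\ge2$ | $2^{\Omega(\sqrt n)}$ | $2^{O(\sqrt{n\log n})}$ |
| $2\le r\le\log\log n-\omega(1)$ | $2^{n^{1/2-o(1)}}$ | $2^{O(\sqrt{n\log n})}$ |
| $2\le r\le\log\log n-6$ | $2^{\Omega(n^{5/16})}$ | $2^{O(\sqrt{n\log n})}$ |
| $\log\log n+C\le r\le\frac1{25}\log n$ | $2n-o(n)$ | $2n$ |
| $\frac1{25}\log n\le r\le n/2$ | $\Omega\big(\frac nr\big/\log\frac nr\big)$ | $O\big(\frac nr\log\frac nr\big)$ |

None of these lower bounds assumes a small common denominator. The gap between entrywise resolution and common denominators also arises in Redina's work on modifying representations [12]. Here it changes the required resolution exponentially. We do not address the conjecture of [11] about arbitrary threshold functions.

We use the following notation throughout. For an input $x=(X,Y)$, put $z=X-Y$ and $\sigma=X+Y-\mathbf 1$. Position $j$ is *tied* if $z_j=0$. The input is red exactly when $z\ne0$ and the first nonzero entry of $z$ is $-1$.

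For an anchor $a=(a',a'')$, put $u_a=a'+a''$ and $v_a=a'-a''$. The nearest anchors are those that maximize the *score*

$$L_a(x)=2a^Tx-\|a\|^2=\beta_a+u_a^T\sigma+v_a^Tz,\tag{1}$$

where $\beta_a$ does not depend on $x$. For $\alpha\in\mathbb Q^n$, the *anchor of $\alpha$* is $(\alpha/2,-\alpha/2)$. Its score is

$$\alpha^Tz-\tfrac12\|\alpha\|^2.\tag{2}$$

## II. NN Representations of COMP from Logarithmic to High Resolution

The construction of Theorem 1 spends two anchors on every position. With more resolution, one pair of anchors can serve a whole residue class of positions. Because these positions are far apart, the weights need to grow only slowly from one position to the next.

**Theorem 2.** *For every $t\in[n]$, $\mathrm{COMP}_{2n}$ has an NN representation with $2t+1$ anchors and resolution $O\big(\frac nt\log(2t)\big)$.*

*Proof.* Put $R_k=0$ for $k>n$. For $k=n,\dots,1$, define

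$$R_k=R_{k+1}+2R_{k+t}+1,\qquad c_k=R_k-R_{k+t}.$$

Then $R_k$ is nonincreasing in $k$, each $c_k$ is positive, and $c_k+c_{k+t}+\cdots=R_k$. For $i\in[t]$, let $w_i=\sum_{k\equiv i\ (\mathrm{mod}\ t)}c_ke_k$, where $e_k$ is the $k$th unit vector. Note that $\|w_i\|\le R_1$.

The blue anchors are those of $0$ and of the vectors $w_i/R_1^2$. The red anchors are those of the vectors $-w_i/R_1^2$. By (2), after multiplication by $R_1^2$, the scores are $0$ and $\pm w_i^Tz-\epsilon_i$, where $0<\epsilon_i\le1/2$.

If $z=0$, the zero anchor is the unique nearest anchor. Otherwise, let $z_k$ be the first nonzero entry and let $i\equiv k\pmod t$. Then

$$z_k\,w_i^Tz\ge c_k-R_{k+t}=R_{k+1}+1,\qquad |w_{i'}^Tz|\le R_{k+1}\quad(i'\ne i).$$

So the anchor of $z_kw_i/R_1^2$ is the unique nearest anchor, and it has the correct color.

For the resolution, let $\rho=(4t)^{1/t}$. Then $\rho^{-1}+2\rho^{-t}\le e^{-1/t}+\frac1{2t}\le1$. Since

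$$R_k+\tfrac12=\big(R_{k+1}+\tfrac12\big)+2\big(R_{k+t}+\tfrac12\big)\qquad(k\le n),$$

downward induction gives $R_k+\frac12\le\rho^{n+t-k}$ for $k\le n+t$. Hence $R_1\le(4t)^{2n/t}$. Every nonzero entry has the form $\pm c_k/(2R_1^2)$, and the bound follows. ∎

In particular, for every fixed $\epsilon>0$ and large $n$, resolution $O(\log n)$ is achievable with $\epsilon n$ anchors.

For a lower bound, we count the information in the vector of scores. With unrelated denominators, an exact score may carry far more than $r$ bits. We therefore round the scores and show that rounding rarely matters. The proof uses the standard device of a maximal dissociated set [13].

**Theorem 3.** *Every NN representation of $\mathrm{COMP}_{2n}$ with $m$ anchors and resolution at most $r$ satisfies $mr\log m=\Omega(n)$.*

*Proof.* Note that $m\ge2$. Let $B$ be uniform in $\{-1,1\}^n$. Let $x^{(k)}$ be the input with $X_j=Y_j=0$ for $j<k$ and $z_j=B_j$ for $j\ge k$. Its color determines $B_k$.

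Put $t=\lceil2\log m\rceil+1$ and $\epsilon=2^{-4rt}$. Round each $v_{aj}$ to a nearest multiple $\tilde v_{aj}$ of $\epsilon/(4n)$, and define the $m$-dimensional vector

$$S_k=\Big(\sum_{j\ge k}\tilde v_{aj}B_j\Big)_a.$$

We claim that $B_k$ can be recovered from $S_k$ with probability at least $3/4$.

Fix two anchors $a,b$ and put $w_j=v_{aj}-v_{bj}$. Each $w_j$ has denominator at most $2^{4r}$. By (1), the difference $\Delta=L_a(x^{(k)})-L_b(x^{(k)})$ is a known constant plus $\sum_{j\ge k}w_jB_j$. So $S_k$ determines $\Delta$ to within $\epsilon/4$. Choose a maximal set $I\subseteq\{k,\dots,n\}$ such that the subset sums of $(w_j)_{j\in I}$ are distinct.

**Case 1: $|I|<t$.** By maximality, every $w_j$ with $j\ge k$ is an integer combination of those indexed by $I$. These numbers therefore have a common denominator of at most $1/\epsilon$. The possible values of $\Delta$ are at least $\epsilon$ apart, so $S_k$ determines $\Delta$ exactly.

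**Case 2: $|I|\ge t$.** Choose $t$ indices in $I$ and fix all other entries of $B$. The $2^t$ resulting values of $\Delta$ are distinct and at least $\epsilon$ apart. Hence $\Pr[|\Delta|\le\epsilon/4]\le2^{-t}$. Outside this event, the estimate of $\Delta$ has the correct sign.

With probability at least $1-\binom m22^{-t}\ge3/4$, we recover every comparison between scores, and hence $B_k$. This proves the claim.

By Fano's inequality, the mutual information $I(B_k;S_k)$ exceeds $1/6$ bit. Given $B_k$, the vector $S_k$ is a translate of $S_{k+1}$, which is independent of $B_k$. Thus $H(S_k)=I(B_k;S_k)+H(S_{k+1})$, and $H(S_1)\ge n/6$.

Each coordinate of $S_1$ takes $O(n^22^r/\epsilon)$ values. Therefore $n=O(mr\log m+m\log n)$. If $m\ge\sqrt n$, the second term is $O(m\log m)$. Otherwise it is $o(n)$. ∎

Let $C$ be the constant of Theorem 4 below, whose proof is independent of this section.

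**Corollary 3.1.** *Let $\log\log n+C\le r\le n/2$ and $q=n/r$. Then $NN_r(\mathrm{COMP}_{2n})$ is $\Omega(q/\log q)$ and $O(q\log q)$.*

*Proof.* The lower bound follows from Theorem 3. For the upper bound, take $t=\lceil Kq\log q\rceil$ with a large constant $K$. If $t\le n$, Theorem 2 gives resolution $O(r\log K/K)$, which is at most $r$. If $t>n$, use Theorem 4. ∎

## III. Low Resolution NN Representations for COMP

The construction in [11] has one anchor for each event $z_k=\pm1$. It ranks these anchors by using $2n$ different values for their main entries, which costs $\Omega(\log n)$ bits.

We keep this ranking idea, but store the rank in the *norm* of an anchor. A short vector whose entries have different prime denominators can have exponentially many different norms. Distinct primes play a related role in small-weight threshold circuits; see [9].

**Lemma 1.** *For every integer $s\ge2$, there are $t\le s^2$ and at least $e^{s^2/9}$ vectors $\tau\in\mathbb Q^t$ with pairwise distinct Euclidean norms. Each satisfies $\|\tau\|\le1$ and $\|\tau\|_1\le s$, and its entries have denominators at most $2s^2$.*

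*Proof.* Let $p_1,\dots,p_t$ be the primes in $(s^2,2s^2]$. Take all vectors $(x_1/p_1,\dots,x_t/p_t)$ with $x_i\in\{0,\dots,s-1\}$. Their entries lie in $[0,1/s)$, which gives the norm bounds.

Suppose that $\sum_i(x_i^2-y_i^2)/p_i^2=0$. Clearing denominators shows that $p_i^2$ divides $x_i^2-y_i^2$, so $x_i=y_i$ for every $i$. The norms are therefore distinct.

For every integer $N>1$, the interval $(N,2N]$ contains more than $N/(3\ln(2N))$ primes [5]. Since $2s^2\le s^3$, we get $t\ge s^2/(9\ln s)$. Hence $s^t\ge e^{s^2/9}$. ∎

There are no spare coordinates in which to place $\tau$, so we use the $t$ most significant positions. If these positions are all tied, $\tau$ contributes only its norm. If they are not, they determine the output, and separate anchors handle that case.

**Theorem 4.** *There is a constant $C$ such that, for every $n\ge2$, $\mathrm{COMP}_{2n}$ has an NN representation with $2n$ anchors and resolution at most $\log\log n+C$.*

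*Proof.* Apply Lemma 1 with $s=\lceil3\sqrt{\ln(2n)}\rceil$. We may assume $t<n$, since Theorem 1 covers the finitely many other values of $n$. Choose vectors $\tau_{2t+1},\dots,\tau_{2n}$ from the lemma with strictly increasing norms. Regard them as vectors in $\mathbb Q^n$ supported on $[t]$.

Put $c=4s+1$. Choose fractions $\gamma_1<\dots<\gamma_{2t}$ in $[c,c+\frac12]$ with denominators at most $4s$. To see that there are enough, note that at least half of the pairs in $[4s]^2$ are coprime, because $\sum_{p\text{ prime}}p^{-2}<1/2$. This gives at least $4s^2$ such fractions in $[0,1]$, and by symmetry at least $2s^2\ge2t$ in $[0,\frac12]$.

Define

$$\begin{aligned}
\alpha_{2k-1}&=\gamma_{2k-1}e_k, & \alpha_{2k}&=-\gamma_{2k}e_k &&(k\le t),\\
\alpha_{2k-1}&=(c+\tfrac34)e_k+\tau_{2k-1},\quad & \alpha_{2k}&=-(c+\tfrac34)e_k+\tau_{2k}\quad &&(k>t).
\end{aligned}$$

The anchor of $\alpha_i$ is blue for odd $i$ and red for even $i$. All numerators and denominators are $O(s^2)=O(\log n)$, so the resolution is as claimed.

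Say that index $2k-1$ *matches* $z$ if $z_k=1$, and that index $2k$ matches $z$ if $z_k=-1$. For $z\ne0$, the smallest matching index has the correct color. By (2), the nearest anchors minimize $E_i=\|\alpha_i\|^2-2\alpha_i^Tz$, whose values are as follows.

| | $i$ matches $z$ | $i$ does not match $z$ |
|---|---|---|
| $i\le2t$ | $(\gamma_i-1)^2-1$ | at least $c^2$ |
| $i>2t$ | $(c-\frac14)^2-1+\lVert\tau_i\rVert^2-2\tau_i^Tz$ | at least $(c+\frac34)^2-2\tau_i^Tz$ |

**Case 1: $z$ is nonzero on $[t]$.** For matching $i\le2t$, the value $E_i$ strictly increases with $i$ and is at most $(c-\frac12)^2-1<c^2$. For every $i>2t$, we have

$$E_i\ge(c-\tfrac14)^2-1-2s=(c-\tfrac12)^2-1+\tfrac5{16}.$$

So the smallest matching index is the unique minimizer.

**Case 2: $z$ is zero on $[t]$, but $z\ne0$.** Now $\tau_i^Tz=0$. For matching $i$, the value $E_i=(c-\frac14)^2-1+\|\tau_i\|^2$ strictly increases with $i$ and is less than $c^2$. All other values are at least $c^2$. Again the smallest matching index is the unique minimizer.

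**Case 3: $z=0$.** Here $E_i=\|\alpha_i\|^2$. The unique minimizer is $i=1$, which is blue. ∎

At constant resolution, such fine rankings are unavailable. Instead, we let the nearest anchor exhibit a difference in every block where $X$ and $Y$ differ, and copy the first such block. The use of the entries $3/2$ and $-1/2$ to test bits comes from the DNF construction in [4].

**Theorem 5.** *$\mathrm{COMP}_{2n}$ has an NN representation with $2^{O(\sqrt{n\log n})}$ anchors and resolution $2$.*

*Proof.* Split the positions into $\lceil n/w\rceil$ consecutive blocks of length at most $w=\lceil\sqrt{n\log n}\rceil$. On the coordinates of one block, we use three kinds of vectors.

- The *center* has all entries equal to $1/2$.
- A *witness* equals $(1,0)$ or $(0,1)$ at one position and $1/2$ elsewhere. It *fits* an input that has the same pair at that position.
- A *copy* is specified by a binary pattern for the block in which some position is not tied. It equals the pattern at the first such position. Elsewhere it has $3/2$ in place of each $1$ and $-1/2$ in place of each $0$. It *fits* an input that has exactly this pattern on the block.

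Compared with the entry $1/2$, an entry $0$ or $1$ changes the squared distance by $-1/4$ if the input bit agrees and by $3/4$ otherwise. For an entry $3/2$ or $-1/2$, the corresponding changes are $0$ and $2$. So, compared with the center, a witness or copy changes the squared distance by $-1/2$ if it fits and by at least $1/2$ otherwise.

To form an anchor, choose a block $J$. Use centers before $J$, a copy on $J$, and a center or a witness on each later block. Color the anchor by the comparison of the copied pattern. Take all these anchors, together with a blue anchor consisting only of centers. The size is at most

$$1+\lceil n/w\rceil\,4^w(2w+1)^{\lceil n/w\rceil}=2^{O(\sqrt{n\log n})}.$$

Suppose $X$ and $Y$ differ on exactly $K$ blocks. Every anchor has squared distance at least $(n-K)/2$ from the input. Equality holds exactly when the anchor has a fitting vector on each of these $K$ blocks and the center on all others. Some anchor attains equality. If $K=0$, it is the all-center anchor. If $K>0$, every anchor attaining equality copies the first block on which $X$ and $Y$ differ, so it has the correct color. ∎

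## IV. Lower Bounds for Low Resolution NN Representations of COMP

Fix a representation of $\mathrm{COMP}_{2n}$ with $m\ge2$ anchors and resolution at most $r$. Put $U=2^{r+1}$. The *deficit* of an anchor $b$ at an input $x$ is

$$\delta_b(x)=\max_aL_a(x)-L_b(x)\ge0.$$

All entries of $u_b$ have absolute value at most $U$. Flipping one input bit changes each score by at most $U$ and each deficit by at most $2U$.

To *open* a tied position is to change it to $(1,0)$ or $(0,1)$, which flips one bit. If all earlier positions are tied, the two choices give opposite colors, so one of them forces the nearest anchor to be overtaken. We open positions starting from the least significant end, as in Beigel's lower bound for ODD-MAX-BIT [2]. A potential function will limit how often the nearest anchor can be overtaken by a noticeable amount.

The difficulty is that a tied pair is not the midpoint of its two openings. Averaging over the two choices cancels the vectors $v_a$ in (1), but not the vectors $u_a$. We first find a starting input near which all competitive anchors have similar vectors $u_a$. The proof uses a quadratic maximization in the spirit of Bang's lemma [1], followed by random rounding.

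**Lemma 2.** *There are an input $x_0$ with all positions tied and an anchor $a^*$ with the following property. For every anchor $b$ and every input $x$ within Hamming distance $\ell$ of $x_0$,*

$$\|u_b-u_{a^*}\|^2\le4U\delta_b(x)+8U^2(\ell+\ln m).$$

*Proof.* Choose $a^*$ to maximize $\beta_a+\|u_a\|^2/(2U)$, and put $h_b=\|u_b-u_{a^*}\|$. Take $z=0$, and choose the entries of $\sigma\in\{-1,1\}^n$ independently with $\mathbb E\sigma=u_{a^*}/U$. By (1) and the choice of $a^*$,

$$\mathbb E[L_{a^*}-L_b]\ge\frac{\|u_b\|^2-\|u_{a^*}\|^2}{2U}+\frac{(u_{a^*}-u_b)^Tu_{a^*}}U=\frac{h_b^2}{2U}.$$

If $h_b=0$, this difference of scores is constant. If $h_b>0$, Hoeffding's inequality [8] shows that it falls more than $h_b\sqrt{2\ln m}$ below its mean with probability at most $1/m$. There are at most $m-1$ such anchors. So some outcome $x_0$ satisfies, for all $b$,

$$\delta_b(x_0)\ge\frac{h_b^2}{2U}-h_b\sqrt{2\ln m}\ge\frac{h_b^2}{4U}-2U\ln m.$$

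Finally, $\delta_b(x_0)\le\delta_b(x)+2U\ell$. ∎

The next lemma yields both lower bounds. Its potential is the one used to analyze exponential weights in online learning [3].

**Lemma 3.** *Fix a color and a number $0<\eta\le1$. Put $W=U/\eta$ and $T=\lceil1024W^2\ln m\rceil+4$. There is a set $G\subseteq[n]$ with $n-|G|=O(W^6\log^2m)$ and, for each $k\in G$, an input $x_k$ of the fixed color with a nearest anchor $a_k$, such that:*

1. *The input $x_k$ is obtained from $x_0$ by opening at most $2T$ positions, all larger than $k$ and outside $G$.*
2. *There are at most $T+1$ distinct anchors among the $a_k$.*
3. *If $y$ is obtained from $x_k$ by opening $k$ and at most one further position $j\in G$ with $j>k$, then $\delta_{a_k}(y)<\eta$.*

*Proof.* Put $\lambda=\eta/(64U^2)$ and

$$\Phi(x)=\frac1\lambda\ln\sum_be^{-\lambda\delta_b(x)}.$$

Then $0\le\Phi(x)\le64\eta W^2\ln m$.

For each input $x$, fix a nearest anchor $a=a(x)$. Let $\pi$ be the distribution on anchors with $\pi(b)$ proportional to $e^{-\lambda\delta_b(x)}$, and put $\bar u=\mathbb E_\pi u_b$. Call position $j$ *unsafe for $x$* if $|\bar u_j-u_{aj}|>\eta/64$.

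**Step 1: The effect of an opening.** Let $J$ consist of one or two tied positions that are not unsafe for $x$. Obtain $y$ by opening them, and obtain $y'$ by opening each in the opposite way. Put $\Delta_b=L_b(y)-L_b(x)$, so that $|\Delta_b|\le2U$. From $x$ to $y$, the maximum score changes by $\Delta_a+\delta_a(y)$. Hence

$$\begin{aligned}
\Phi(y)-\Phi(x)&=\frac1\lambda\ln\mathbb E_\pi e^{\lambda\Delta_b}-\Delta_a-\delta_a(y)\\
&\le\mathbb E_\pi\Delta_b-\Delta_a+\frac\eta{32}-\delta_a(y).
\end{aligned}$$

Here we used Hoeffding's lemma [8]: if $Z$ lies in an interval of length $l$, then $\ln\mathbb Ee^{\lambda Z}\le\lambda\mathbb EZ+\lambda^2l^2/8$.

The same estimate holds for $y'$. By (1), the average of the two changes in the score of $b$ is $-\sum_{j\in J}u_{bj}\sigma_j$, where $\sigma$ belongs to $x$. Since no position in $J$ is unsafe and $\delta_a(y')\ge0$, we obtain

$$\frac{\Phi(y)+\Phi(y')}2-\Phi(x)\le\frac\eta{16}-\frac{\delta_a(y)}2.\tag{3}$$

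**Step 2: The process.** Let $\Psi(x)=\Phi(x)$ if $x$ has the fixed color, and let $\Psi(x)=\Phi(x)+\eta/4$ otherwise. Start with $x=x_0$. At the start, and whenever $x$ changes, permanently *discard* all positions that are open or unsafe for $x$. For $k=n,n-1,\dots,1$, skip $k$ if it has been discarded. Otherwise apply the first rule that is applicable.

- **(a)** If $x$ does not have the fixed color, let $y,y'$ be the two openings at $k$. Move to one with the smaller value of $\Psi$.
- **(b)** Suppose that opening $k$ and at most one undiscarded position $j>k$ gives an input $y$ with $\delta_{a(x)}(y)\ge\eta$. Let $y'$ be the opposite opening. Move to one of $y,y'$ with the smaller value of $\Psi$.
- **(c)** Otherwise, record $x_k=x$ and $a_k=a(x)$.

When $k$ is processed, positions $1,\dots,k$ are still tied. Thus $y$ and $y'$ have opposite colors in both (a) and (b). By (3), the average change in $\Psi$ is at most $\frac\eta{16}-\frac\eta8$ in (a), and at most $\frac\eta{16}-\frac\eta2+\frac\eta8$ in (b). Every move therefore lowers $\Psi$ by at least $\eta/16$. Since $0\le\Psi\le64\eta W^2\ln m+\eta/4$, there are at most $T$ moves.

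Let $G$ be the set of positions that are never discarded. Rule (c) was applied at each of them, which gives properties 1–3.

**Step 3: The number of discarded positions.** Every visited input $x$ is within Hamming distance $2T$ of $x_0$. The entropy of $\pi$ in natural units is $\lambda\mathbb E_\pi\delta_b(x)+\lambda\Phi(x)$, and it is at most $\ln m$. Therefore

$$\mathbb E_\pi\delta_b(x)\le64UW\ln m\le UT.$$

By Lemma 2, both $\mathbb E_\pi\|u_b-u_{a^*}\|^2$ and $\|u_{a(x)}-u_{a^*}\|^2$ are $O(U^2T)$. It follows that $\|\bar u-u_{a(x)}\|^2=O(U^2T)$, so only $O(W^2T)$ positions are unsafe for $x$.

At most $T+1$ inputs are visited and at most $2T$ positions are opened. Thus $n-|G|=O(W^2T^2)=O(W^6\log^2m)$. ∎

If every positive deficit is at least $\eta$, property 3 cannot hold at any position. This gives the first lower bound.

**Theorem 6.** *Consider an NN representation of $\mathrm{COMP}_{2n}$ with $m$ anchors and resolution at most $r$. If $D$ is a common denominator of all its entries, then*

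$$\log m=\Omega\Big(\frac{\sqrt n}{2^{3r}D^6}\Big).$$

*In particular, every such representation satisfies $\log m=\Omega\big(\sqrt n\,/\,2^{12\cdot2^r}\big)$. The implied constants are absolute.*

*Proof.* All scores are integer multiples of $\eta=D^{-2}$. Apply Lemma 3 with this $\eta$ and the color blue. If $k\in G$, open position $k$ of $x_k$ to $(0,1)$. The resulting input $y$ is red, while $a_k$ is blue. So $\delta_{a_k}(y)$ is positive and hence at least $\eta$, contradicting property 3. Thus $G$ is empty, and $n=O(W^6\log^2m)$ with $W=2^{r+1}D^2$. This is the first bound.

For the second, we use Hanson's bound $\operatorname{lcm}(1,\dots,N)<3^N$ [7]. It lets us take $D\le3^{2^r}$, and then $2^{3r}D^6\le2^{12\cdot2^r}$. ∎

Theorems 5 and 6 give the first three rows of Table I. For the third row, note that $r\le\log\log n-6$ implies $2^{12\cdot2^r}\le n^{3/16}$.

**Corollary 6.1.** *The least resolution at which $\mathrm{COMP}_{2n}$ has polynomial-size NN representations is $\log\log n\pm O(1)$. For fixed-point representations, it is $\Theta(\log n)$.*

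*Proof.* The first statement follows from Theorems 4 and 6. If $D\le2^r$ and $\log m=O(\log n)$, Theorem 6 gives $r\ge(\frac1{18}-o(1))\log n$. Theorem 2 with $t=n$ gives a fixed-point representation of resolution $O(\log n)$. ∎

Above the threshold, positive deficits can be very small, as they are in Theorem 4. Distinct *entries*, however, still differ by at least $2^{-2r}$. We use this to show that almost every position needs its own anchor of each color.

**Theorem 7.** *Every NN representation of $\mathrm{COMP}_{2n}$ with $m$ anchors and resolution at most $r$ has at least $n-O(2^{24r}\log^3m)$ anchors of each color.*

*Proof.* We count the red anchors. Apply Lemma 3 with the color blue and $\eta=2^{-2r}$, so that $W=2^{3r+1}$.

Let $\theta^-_{b,j}$ and $\theta^+_{b,j}$ be the changes in $L_b$ when position $j$ of $x_0$ is opened to $(0,1)$ and to $(1,0)$, respectively. Since scores are affine, the changes are the same at any input that agrees with $x_0$ at position $j$. Each change is $\pm2$ times an entry of $b$, where the sign and the coordinate do not depend on $b$. So for two anchors, the corresponding changes are either equal or differ by at least $\eta$. By (1), with $\sigma$ belonging to $x_0$,

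$$\theta^-_{b,j}+\theta^+_{b,j}=-2\sigma_ju_{bj}.\tag{4}$$

For $k\in G$, obtain $y_k$ by opening position $k$ of $x_k$ to $(0,1)$. Let $b_k$ be a nearest anchor of $y_k$. It is red, so it beats $a_k$ at $y_k$ and loses to $a_k$ at $x_k$. Hence

$$\theta^-_{b_k,k}>\theta^-_{a_k,k}.\tag{5}$$

For every $j\in G$ with $j>k$, we also have

$$\theta^-_{b_k,j}\le\theta^-_{a_k,j}\quad\text{and}\quad\theta^+_{b_k,j}\le\theta^+_{a_k,j}.\tag{6}$$

Otherwise, the corresponding opening of position $j$ of $y_k$ would put $b_k$ ahead of $a_k$ by more than $\eta$, contradicting property 3.

If the first inequality in (6) is strict, then (4) and (6) give $|u_{b_kj}-u_{a_kj}|\ge\eta/2$. Lemma 2, applied at $x_k$ and at $y_k$, gives $\|u_{b_k}-u_{a_k}\|^2=O(U^2T)$. So there is $M=O(W^2T)$ such that, for each $k\in G$,

$$\theta^-_{b_k,j}=\theta^-_{a_k,j}\quad\text{for all but at most $M$ positions }j\in G,\ j>k.\tag{7}$$

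Call $j\in G$ *repeated* if $b_j=b_k$ for some $k\in G$ with $k<j$. In that case, (5) and (6) give

$$\theta^-_{a_j,j}<\theta^-_{b_j,j}\le\theta^-_{a_k,j}.$$

Thus the vectors $\theta^-_{a_j}$ and $\theta^-_{a_k}$ differ at $j$. By (7), they differ at no more than $2M$ positions of $G$ larger than $j$. So $j$ is one of the $2M+1$ largest positions of $G$ at which they differ.

By property 2, there are at most $(T+1)^2$ choices for the pair $(a_j,a_k)$. The number of repeated positions is therefore at most

$$(T+1)^2(2M+1)=O(W^8\log^3m).$$

The remaining positions of $G$ have distinct red anchors $b_j$. Their number is at least $n-O(W^8\log^3m)$, as required.

For the blue anchors, apply Lemma 3 with the color red and exchange the two kinds of opening. ∎

**Corollary 7.1.** *If $\log\log n+C\le r\le\frac1{25}\log n$, then*

$$2n-O\big(n^{24/25}\log^3n\big)\le NN_r(\mathrm{COMP}_{2n})\le2n.$$

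*Proof.* The upper bound is Theorem 4. For the lower bound, apply Theorem 7 to a minimum representation, which has $m\le2n$. ∎

## V. Conclusion

The resolution of the $2n$-anchor representation of COMP in [11] can be lowered from $O(\log n)$ to $\log\log n+O(1)$ without adding an anchor. This is optimal up to an additive constant, even among all representations of polynomial size. The count of $2n$ anchors is asymptotically optimal from there up to resolution $(\log n)/25$. With a sufficiently large constant in front of $\log n$, it can be reduced by any constant factor.

Two gaps remain. At constant resolution, our bounds on the logarithm of the size differ by a factor $O(\sqrt{\log n})$. At higher resolution, Theorems 2 and 3 differ by logarithmic factors. In particular, we do not know whether $o(n)$ anchors suffice at resolution $O(\log n)$.
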